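# Sharp KL Guarantees for Best-of-N Alignment with Adaptive Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Beirami et al. proved that the best-of-$n$ policy lies within KL divergence $\log n-(n-1)/n$ of the reference policy. Many test-time methods decide when to stop sampling after seeing the candidates, and for them this formula can fail, even on average. We find the exact replacement. For every distribution of the number of samples $N$, we characterize the policies that sequential sampling and selection can produce, and we give an explicit formula for their largest KL divergence. Best-of-$N$ with stopping thresholds attains this value, and constant $N$ recovers the bound of Beirami et al. We also prove that every sequential rule satisfies $D_{\rm KL}\le E[1+\frac12+\dots+\frac1{N-1}]$, with finite equality only for rewind-and-repeat. The largest divergence always lies between $E\log N-1$ and $E\log N+\gamma$, where $\gamma$ is Euler's constant, and both constants are optimal. Finally, we give sharp bounds on Rényi divergences and on the win rate, and determine the optimal tradeoff between reward, KL divergence and number of samples.

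## 1. Introduction

Alignment modifies a reference language model $\pi_{\rm ref}$ so that its responses earn a higher reward while their distribution changes little. We fix a prompt $x$ and write $P=\pi_{\rm ref}(\cdot|x)$ and $r(y)=r(x,y)$. The usual objective for an aligned policy $Q$ is

$$E_Q[r]-\beta D_{\rm KL}(Q\|P),\qquad \beta>0. \tag{1}$$

Best-of-$n$ draws $n$ responses from $P$ and returns one with the highest reward. The main theorem of Beirami et al. (2025, Theorem 3.1) states that, for a finite set of responses with distinct rewards, its output law satisfies

$$D_{\rm KL}(Q\|P)\le \kappa_n:=\log n-\frac{n-1}{n}. \tag{2}$$

All logarithms are natural. Mroueh (2024) extended (2) to general response spaces and to $f$-divergences, and showed that it is an equality for continuous rewards. Gui et al. (2024) and Yang et al. (2024) compared best-of-$n$ with optimal KL-regularized policies. Phan et al. (2026) and Liu et al. (2026) bounded the divergence of soft and noisy variants. All of these results fix the number of samples in advance.

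It is often wasteful to do so. Rewind-and-repeat samples until the reward reaches a threshold (Beirami et al., 2025, Section 6), and recent methods choose when to stop from the rewards seen so far (Kalayci et al., 2025; Jacobson et al., 2026). Beirami et al. also leave open how to trade off compute, reward and KL divergence optimally. They suggest that a combination of rewind-and-repeat and best-of-$n$ may be needed.

**Sequential rules.** Let $P$ be a distribution on a standard Borel space. Let $Y_1,Y_2,\dots$ be i.i.d. from $P$, and let $\xi$ be an independent random seed. A *sequential rule* consists of an almost surely finite stopping time $N\ge1$ for the filtration $\mathcal F_k=\sigma(\xi,Y_1,\dots,Y_k)$, and an $\mathcal F_N$-measurable index $I\in\{1,\dots,N\}$. Its *policy* $Q$ is the law of $Y_I$. The rule may use votes, pairwise comparisons or noisy judges.

A *threshold rule* has fixed thresholds $\theta_1,\theta_2,\ldots\in[-\infty,\infty]$. It stops at the first $k$ with $\max_{i\le k}r(Y_i)\ge\theta_k$ and returns the best candidate seen. Best-of-$n$ and rewind-and-repeat are both threshold rules.

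**Example 1.** Let $P$ be uniform on $\{0,1\}$. Keep the first sample if it equals $1$, and otherwise return a second sample. Then $N$ is uniform on $\{1,2\}$, $Q(1)=3/4$, and $D_{\rm KL}(Q\|P)\approx0.131$. Averaging (2) over $N$ gives $0.097$, and evaluating it at $n=E[N]$ gives $0.072$. Neither is a valid bound. The worst case $n=2$ gives $0.193$, but the optimal bound for this law of $N$ turns out to be $0.179$.

The closest results for random $N$ come from channel simulation. Goc and Flamich (2024) proved that $dQ/dP\le E[N]$, which gives $D_{\rm KL}\le\log E[N]$. For rules with $I=N$ they also bounded $D_{\rm KL}$ by the entropy of $N$. Liu and Verdú (2018) proved the moment bound

$$E[I^\alpha]\ge \frac{e^{\alpha D_{1+\alpha}(Q\|P)}}{1+\alpha},\qquad 0<\alpha<1, \tag{3}$$

where $D_\lambda$ is the Rényi divergence; see also Hill et al. (2025, Lemma 1). Since $I\le N$, its limiting form gives $D_{\rm KL}\le E\log N+1$. None of these bounds reduces to (2) for constant $N$.

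We determine the optimal bound $\kappa(\nu)$ for every law $\nu$ of $N$ (Theorem 3.1). With $H_k=\sum_{j=1}^k1/j$ and $H_0=0$, we then prove

$$E\log N-1\ \le\ \kappa(\nu)\ \le\ E[H_{N-1}]\ \le\ E\log N+\gamma$$

(Theorems 4.1 and 4.3). Best-of-$n$ is asymptotically extremal on the left, and rewind-and-repeat on the right. Section 6 answers the tradeoff question for sequential rules.

## 2. Derivation of the Attainable Policies

Let $\nu$ be a distribution on $\{1,2,\dots\}$ with tails $S_k=\nu(\{k,k+1,\dots\})$. A rule has *budget $\nu$* if $\Pr(N\ge k)\le S_k$ for all $k$. In particular, the law of $N$ is always a budget. For $u\in[0,1]$ define

$$G_1(u)=1,\qquad G_{k+1}(u)=\min\{uG_k(u),\,S_{k+1}\}.$$

Thus $G_k(u)=\min_{1\le j\le k}S_ju^{k-j}$, with $0^0=1$. Set

$$F_\nu(u)=1-(1-u)\sum_{k\ge1}G_k(u)\quad(u<1),\qquad F_\nu(1)=1. \tag{4}$$

The series converges because $G_k(u)\le u^{k-1}$. If $\nu$ is the point mass at $n$, then $F_\nu(u)=u^n$.

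The first lemma limits how well a rule can avoid a set of responses.

**Lemma 2.1.** *Every rule with budget $\nu$ satisfies $Q(B)\ge F_\nu(P(B))$ for all measurable $B$.*

*Proof.* Let $u=P(B)$ and $b_k=\Pr(N\ge k,\ Y_1,\dots,Y_{k-1}\in B)$. This event lies in $\mathcal F_{k-1}$, so it is independent of $Y_k$. Hence $b_1=1$ and $b_{k+1}\le\min\{ub_k,S_{k+1}\}$, and by induction $b_k\le G_k(u)$.

If the output is outside $B$, there is a first $k\le N$ with $Y_k\notin B$. Therefore $1-Q(B)\le\sum_k(1-u)b_k\le1-F_\nu(u)$. For $u=1$ every term of the sum is zero. ∎

A single threshold rule attains this bound for all $u$ at once.

**Lemma 2.2.** *Consider threshold rules whose rewards $U_1,U_2,\dots$ are i.i.d. uniform on $[0,1]$, with thresholds in $[0,1]$. Let $M_k=\max_{i\le k}U_i$. Every $\nu$ is the law of $N$ for some such rule. Whenever $N$ has law $\nu$,*

$$\Pr(N\ge k,\,M_k\le u)=uG_k(u),\qquad \Pr(N\ge k+1,\,M_k\le u)=G_{k+1}(u), \tag{5}$$

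*and $M_N$ has distribution function $F_\nu$. Moreover, $F_\nu$ is continuous and convex.*

*Proof.* Let $C_k(u)=\Pr(N\ge k,M_k\le u)$. This function depends only on $\theta_1,\dots,\theta_{k-1}$. It is continuous and nondecreasing, with $C_k(0)=0$ and $C_k(1)=\Pr(N\ge k)$. Since $\{N\ge k+1\}=\{N\ge k,\,M_k<\theta_k\}$, we have $\Pr(N\ge k+1)=C_k(\theta_k)$. The intermediate value theorem lets us choose the thresholds one at a time so that $C_k(\theta_k)=S_{k+1}$.

For any such choice,
$$\Pr(N\ge k+1,\,M_k\le u)=C_k(\min\{u,\theta_k\})=\min\{C_k(u),S_{k+1}\},$$
and $C_{k+1}(u)$ is $u$ times this quantity. As $C_1(u)=u$, induction gives (5). Summing over $k$ gives $\Pr(M_N\le u)=\sum_k(uG_k(u)-G_{k+1}(u))=F_\nu(u)$.

The variable $M_N$ equals one of the $U_i$, so it has no atoms and $F_\nu$ is continuous. For $0\le u-\delta<u+\delta\le1$, apply Lemma 2.1 to this rule and to the set $[0,u-\delta]\cup(u,u+\delta]$, which has measure $u$. We get
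$$F_\nu(u-\delta)+F_\nu(u+\delta)-F_\nu(u)\ge F_\nu(u).$$
A continuous midpoint convex function is convex. ∎

Hence $\varphi_\nu:=F_\nu'$, taken as a right derivative, is a nondecreasing probability density on $[0,1)$.

For finitely many responses with distinct rewards, write each sample as a function of a uniform variable, nondecreasing in reward. Lemma 2.2 then shows that a threshold rule with $N\sim\nu$ has policy
$$Q(y)=F_\nu\big(P(r\le r(y))\big)-F_\nu\big(P(r<r(y))\big).$$
This extends Lemma 2.3 of Beirami et al. (2025).

We now describe all attainable policies. A *randomized reward* scores each candidate $Y_i$ by an independent draw from a distribution that depends only on $Y_i$. Proofs omitted from the main text are in Appendix A.

**Theorem 2.3.** *For any $P$ and $\nu$, the following conditions on a distribution $Q$ are equivalent.*

1. *$Q$ is the policy of a sequential rule with budget $\nu$.*
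2. *$Q(B)\ge F_\nu(P(B))$ for all measurable $B$.*
3. *$Q\ll P$, and $f=dQ/dP$ satisfies $E_P\,\psi(f)\le\int_0^1\psi(\varphi_\nu(u))\,du$ for every lower semicontinuous convex $\psi:[0,\infty)\to(-\infty,\infty]$.*
4. *$Q$ is the policy of a threshold rule with a randomized reward, for which $N$ has law exactly $\nu$.*

For constant $N$ this is a known fact of auction theory. It is the symmetric form of Border's theorem (Border, 1991), whose majorization form appears in Hart and Reny (2015) and Kleiner et al. (2021). Our contribution is the extension to stopping times, together with formula (4). Barrier rules play a similar role in Brownian stopping problems with a prescribed law (Beiglböck et al., 2018).

## 3. Relations Between the KL Divergence and the Sampling Budget

Our main result is the optimal form of (2) for an arbitrary budget.

**Theorem 3.1.** *For every $P$ and every sequential rule with budget $\nu$,*

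$$D_{\rm KL}(Q\|P)\ \le\ \kappa(\nu):=\int_0^1\varphi_\nu(u)\log\varphi_\nu(u)\,du. \tag{6}$$

*Equality holds for every threshold rule with $N\sim\nu$ whose reward has a continuous distribution under $P$. The supremum of the left side over finitely supported $P$ and rules with budget $\nu$ is also $\kappa(\nu)$.*

For constant $N=n$ we have $\varphi_\nu(u)=nu^{n-1}$, and (6) becomes (2). If $N$ is geometric with mean $1/w$, then $\varphi_\nu=w^{-1}\mathbf 1_{[1-w,1)}$ and $\kappa(\nu)=\log(1/w)$, the divergence of rewind-and-repeat.

Since (6) is attained, no bound that uses only the law of $N$ can be smaller. Replacing $t\log t$ by another convex function in the proof gives the optimal bound for every $f$-divergence.

### 3.1 Bounds under a Cap and an Average Budget

A deployed system typically limits both the largest and the average number of samples. For $n\ge2$ and $m\in[1,n]$, let $a\in[0,1]$ be the unique solution of
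$$1+a+\dots+a^{n-1}=m.$$
Let $\nu_{n,m}$ have tails $S_k=a^{k-1}$ for $k\le n$ and $S_k=0$ for $k>n$. This is the law of $N$ for *capped rewind-and-repeat*. That rule accepts the first candidate above the $a$-quantile of a continuous reward, and returns the best of $n$ if none qualifies.

**Theorem 3.2.** *The policies of rules with $N\le n$ and $E[N]\le m$ are exactly the policies attainable with budget $\nu_{n,m}$. They satisfy*

$$D_{\rm KL}(Q\|P)\le\kappa_{n,m}:=a^n\big(\kappa_n+(n-1)\log a\big)+(1-a^n)\log m, \tag{7}$$

*where $0\log0=0$. Capped rewind-and-repeat attains equality. We have $\kappa_{n,n}=\kappa_n$, and $\kappa_{n,m}<\min\{\kappa_n,\log m\}$ for $1<m<n$.*

So any early stopping strictly improves (2), and for fixed $m$ the improvement is unbounded as $n$ grows.

The right side of (7) is the function $d_n(1-a)$ of Beirami et al. (2025, Corollary 4.2). They use it to bound ordinary best-of-$n$ when the top response has probability $1-a$. That bound is a special case of (7), because best-of-$n$ can stop on seeing the top response without changing its output.

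The same guarantee holds when compute is shared among prompts.

**Corollary 3.3.** *Let the prompt $x$ have law $\mu$, and let the rule depend on $x$. If $N\le n$ and the mean of $N$ over both prompts and samples is at most $m$, then $E_{x\sim\mu}D_{\rm KL}(Q_x\|P_x)\le\kappa_{n,m}$.*

## 4. A Universal Estimator for KL Divergence

Evaluating (6) requires the law of $N$. We next give a statistic of a single run whose mean bounds the divergence.

For a set $A$ with $P(A)>0$, *rewind-and-repeat on $A$* stops at the first sample in $A$ and returns it. Beirami et al. (2025, Theorem 6.3) showed that $H_{N-1}$ is an unbiased estimator of the divergence of this rule. We prove that its mean is an upper bound for every rule.

**Theorem 4.1.** *Every sequential rule satisfies*

$$D_{\rm KL}(Q\|P)\le E[H_{N-1}]. \tag{8}$$

*If the right side is finite, equality holds if and only if the rule is almost surely rewind-and-repeat on some set.*

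The estimator needs no likelihoods and no knowledge of how the rule works. None of its values can be lowered while the others are kept, since a geometric $N$ takes every value with positive probability. Also, $E[H_{N-1}]$ can be finite when $\log E[N]$ is infinite.

**Corollary 4.2.** *Inequality (8) remains true after averaging both sides over prompts. Suppose that a response is built from a bounded number of blocks, and block $t$ is chosen from $N_t$ reference continuations by a sequential rule determined by the prefix. Then $D_{\rm KL}(Q\|P)\le E\sum_tH_{N_t-1}$.*

*Proof.* The first claim follows by integration. For the second, apply (8) conditionally on each prefix and use the chain rule for KL divergence. ∎

### 4.1 Bounds on the Gap

For threshold rules with continuous rewards, the next result and Theorem 3.1 show that the bias of the estimator is at most $1+\gamma$, whatever the thresholds are.

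**Theorem 4.3.** *For every $\nu$, with $N\sim\nu$,*
$$E\log N-1\le\kappa(\nu)\le E[H_{N-1}]\le E\log N+\gamma .$$
*As bounds on $\kappa(\nu)-E\log N$, the constants $-1$ and $\gamma$ are both optimal.*

### 4.2 Bounds on Rényi Divergences

For $\lambda>1$ let $D_\lambda(Q\|P)=\frac1{\lambda-1}\log E_P[(dQ/dP)^\lambda]$.

**Theorem 4.4.** *Let $\lambda>1$ and $\alpha=1-1/\lambda$. Every sequential rule satisfies*

$$D_\lambda(Q\|P)\le\frac1\alpha\log E\prod_{j=1}^{N-1}\Big(1+\frac\alpha j\Big), \tag{9}$$

*with equality for rewind-and-repeat. In particular, $E[N^\alpha]\ge\Gamma(1+\alpha)\,e^{\alpha D_{1/(1-\alpha)}(Q\|P)}$.*

This family interpolates between (8) and the bound $dQ/dP\le E[N]$. As a bound on the moments of $N$, it has both a higher order and a larger constant than (3). Liu and Verdú (2018) already identified $1/(1-\alpha)$ as the relevant order for rules with $I=N$. What (9) adds is an inequality that is attained exactly.

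## 5. Win Rate of Sequential Rules

Let $Y\sim Q$ and $Y'\sim P$ be independent. The win rate is $\mathcal W(Q)=\Pr(r(Y)>r(Y'))+\frac12\Pr(r(Y)=r(Y'))$.

**Theorem 5.1.** *Every rule with budget $\nu$ satisfies $\mathcal W(Q)\le\int_0^1u\,\varphi_\nu(u)\,du$. Equality holds for threshold rules with $N\sim\nu$ and a continuously distributed reward.*

For constant $N=n$ this is the bound $n/(n+1)$ of Beirami et al. (2025, Theorem 5.3). For $N\le n$ and $E[N]\le m$, Theorem 3.2 turns it into
$$\mathcal W(Q)\le\frac{n}{n+1}a^{n+1}+\frac m2(1-a^2).$$

## 6. Reward vs KL Divergence vs Compute Tradeoffs

Theorem 2.3 lets us maximize (1) exactly under a sampling budget. In this section there are finitely many responses $y_1,\dots,y_d$, with probabilities $p_i>0$ and rewards $r_1<\dots<r_d$. For $0\le i\le d$ put
$$u_i=\sum_{j\le i}p_j,\qquad z_i=\sum_{j\le i}p_je^{r_j/\beta}.$$
Let $\Lambda$ be the least concave majorant of the points $(z_i,F_\nu(u_i))$, and let $s_i$ be its slope on $[z_{i-1},z_i]$. This construction is a form of ironing (Myerson, 1981; Kleiner et al., 2021).

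**Theorem 6.1.** *Among the policies of all sequential rules with budget $\nu$, the unique maximizer of (1) is*
$$Q^*(y_i)=s_i\,p_i\,e^{r_i/\beta}.$$

When the budget suffices to sample from the exponential tilt of $P$, all the $s_i$ are equal. Otherwise they damp the tilt at high rewards.

**Corollary 6.2.** *For every $\beta>0$, $n\ge2$ and $m\in[1,n]$, the maximum of (1) over rules with $N\le n$ and $E[N]\le m$ is attained by capped rewind-and-repeat with a randomized reward. Its policy is $Q^*$ for $\nu=\nu_{n,m}$.*

*Proof.* Theorems 3.2 and 6.1 identify the maximizer. The proof of Theorem 2.3 realizes it with a uniformly distributed randomized reward and any thresholds that give $N\sim\nu_{n,m}$. Take $\theta_1=\dots=\theta_{n-1}=a$ and $\theta_n=0$. ∎

Thus the combination suggested by Beirami et al. is optimal once the reward is suitably randomized. The randomization depends on the distribution of the reward under $P$.

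## 7. Conclusion

We replaced the bound $\log n-(n-1)/n$ by the optimal bound for every distribution of the number of samples (Theorem 3.1), with a closed form under a cap and an average budget (Theorem 3.2). We showed that $H_{N-1}$ bounds the KL divergence of every sequential rule in expectation (Theorem 4.1), and we found the optimal policy under any budget (Theorem 6.1).

Two limitations remain. The candidates must be independent draws from the reference, so searches that keep several prefixes alive are not covered. Also, we do not account for the cost of learning the reward distribution, which the rule of Corollary 6.2 needs.

## A. Proofs of the Main Results

### A.1 Proofs of Section 2

We use the following theorem of Strassen (1965). If $X$ and $X'$ are integrable real random variables with $E\psi(X)\le E\psi(X')$ for every convex $\psi:\mathbb R\to\mathbb R$, then they have a coupling with $E[X'\mid X]=X$.

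**Lemma A.1.** *Let $(Y_i,U_i)$ be i.i.d. copies of $(Y,U)$, where $Y\sim P$ and $U$ is uniform on $[0,1]$. A threshold rule with rewards $U_i$ and $N\sim\nu$ has a policy with $\frac{dQ}{dP}(Y)=E[\varphi_\nu(U)\mid Y]$.*

*Proof.* The index $I$ is almost surely a function of the sequence $(U_i)$. Given this sequence, $Y_I$ therefore has the conditional law of $Y$ given $U=U_I$. By Lemma 2.2, $U_I=M_N$ has density $\varphi_\nu$. So for bounded measurable $g$,
$$E\,g(Y_I)=\int_0^1E[g(Y)\mid U=u]\,\varphi_\nu(u)\,du=E[g(Y)\varphi_\nu(U)].\qquad∎$$

**Proof of Theorem 2.3.** Lemma 2.1 is the implication $1\Rightarrow2$. The implication $4\Rightarrow1$ holds because the seed can supply the randomness of the reward.

*$2\Rightarrow3$.* If $P(B)=1$, then $Q(B)\ge F_\nu(1)=1$. Hence $Q\ll P$. For $z\ge0$, let $B=\{f<z\}$ and $u=P(B)$. Then
$$E_P(z-f)_+=zu-Q(B)\le zu-F_\nu(u)=\int_0^u(z-\varphi_\nu)\le\int_0^1(z-\varphi_\nu)_+ .$$
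Both $f$ and $\varphi_\nu$ have mean one. On $[0,\infty)$, a maximum of finitely many affine functions is an affine function plus a nonnegative combination of functions $t\mapsto(z-t)_+$. So the required inequality holds for such maxima. Every lower semicontinuous convex $\psi$ is an increasing limit of such maxima, and monotone convergence applies.

*$3\Rightarrow4$.* Let $Y\sim P$ and let $U$ be uniform. By Strassen's theorem, $X=f(Y)$ and $X'=\varphi_\nu(U)$ have a coupling with $E[X'\mid X]=X$. Glue the joint laws of $(Y,X)$, $(X,X')$ and $(X',U)$ into a Markov chain $Y\to X\to X'\to U$. Then
$$E[\varphi_\nu(U)\mid Y]=E[X'\mid X]=f(Y).$$
Use the conditional law of $U$ given $Y$ as the randomized reward, and use any thresholds that give $N\sim\nu$. These exist by Lemma 2.2. By Lemma A.1 the policy is $Q$. ∎

### A.2 Proofs of Section 3

**Proof of Theorem 3.1.** Inequality (6) is condition 3 of Theorem 2.3 with $\psi(t)=t\log t$.

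Suppose that $r(Y)$ has a continuous distribution function $\Phi$. Then $U=\Phi(r(Y))$ is uniform. The rule agrees almost surely with the threshold rule that has rewards $U_i$ and thresholds $\Phi(\theta_k)$. Since $U$ is a function of $Y$, Lemma A.1 gives $dQ/dP=\varphi_\nu(U)$, and (6) is an equality.

For the last claim, let $f_j$ be the function obtained by averaging $\varphi_\nu$ over each dyadic interval of length $2^{-j}$. View it as a density with respect to the uniform distribution on these $2^j$ intervals. It satisfies condition 3 by Jensen's inequality, so it is attainable with budget $\nu$. Since $f_j\to\varphi_\nu$ almost everywhere and $t\log t$ is bounded below, Fatou's lemma gives $\liminf_j\int f_j\log f_j\ge\kappa(\nu)$. ∎

**Proof of Theorem 3.2.** A rule with budget $\nu_{n,m}$ has $N\le n$ and $E[N]\le\sum_{k\le n}a^{k-1}=m$.

Conversely, suppose that $N\le n$ and $E[N]\le m$, and let $\nu$ be the law of $N$. Then $G_k(u)\le\min\{u^{k-1},S_k\}$, and $S_k=0$ for $k>n$. Hence
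$$\sum_kG_k(u)\le\min\Big\{\sum_{k=1}^nu^{k-1},\,m\Big\}=\sum_{k=1}^n\min\{u,a\}^{k-1}.$$
The right side is the corresponding sum for $\nu_{n,m}$, because $\min_{j\le k}a^{j-1}u^{k-j}=\min\{u,a\}^{k-1}$. So $F_\nu\ge F_{\nu_{n,m}}$, and Theorem 2.3 shows that $Q$ is attainable with budget $\nu_{n,m}$.

By (4), $F_{\nu_{n,m}}(u)$ equals $u^n$ on $[0,a]$ and $1-m(1-u)$ on $[a,1]$. Its density is $nu^{n-1}$ on $[0,a)$ and $m$ on $[a,1)$. Therefore

$$\kappa(\nu_{n,m})=\int_0^anu^{n-1}\log(nu^{n-1})\,du+(1-a)m\log m. \tag{10}$$

The integral equals $a^n(\kappa_n+(n-1)\log a)$, and $(1-a)m=1-a^n$. Theorem 3.1 now gives (7) and the equality case.

Let $1<m<n$, so that $0<a<1$. The density above is obtained by averaging $nu^{n-1}$ over $[a,1]$, so strict convexity of $t\log t$ gives $\kappa_{n,m}<\kappa_n$. The density is also at most $m$, and strictly smaller on $(0,a)$, so $\kappa_{n,m}<\log m$. ∎

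**Proof of Corollary 3.3.** Apply Theorem 3.2 to each prompt. By Jensen's inequality, it then suffices to show that the continuous function $m\mapsto\kappa_{n,m}$ is nondecreasing and concave.

For $0<a<1$ put $s=na^{n-1}$, so that $s<m$. Differentiating $(1-a)m=1-a^n$ gives $(1-a)\,dm/da=m-s$. Differentiating (10) then gives $d\kappa_{n,m}/da=m-s-s\log(m/s)$. Hence
$$\frac{d\kappa_{n,m}}{dm}=(1-a)\Big(1-\frac{\log t}{t-1}\Big),\qquad t=\frac ms=\frac1n\sum_{j=0}^{n-1}a^{-j}>1.$$
As $m$ increases, $a$ increases and $t$ decreases. On $(1,\infty)$ the function $\log t/(t-1)$ is decreasing and less than one. So both factors are positive and decrease with $m$. ∎

### A.3 Proofs of Section 4

The idea is to run the rule in continuous time and compare its running time with a variable that depends only on $P$ and $Q$.

Fix a rule. By Theorem 2.3, $f=dQ/dP$ exists. Let $0=\tau_0<\tau_1<\cdots$ be the arrival times of a unit-rate Poisson process, independent of the samples and the seed, and put $T=\tau_N$. Since $\tau_k$ has the Gamma$(k)$ distribution, for $0<\alpha<1$ we have

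$$E\log T=E[H_{N-1}]-\gamma,\qquad E[T^\alpha]=\Gamma(1+\alpha)\,E\prod_{j=1}^{N-1}\Big(1+\frac\alpha j\Big). \tag{11}$$

The negative part of $\log T$ is integrable because $T\ge\tau_1$.

Let $h(z)=E_P(f-z)_+$ and $z^*=\operatorname{ess\,sup}f$. The function $h$ is continuous and convex, with right derivative $-P(f>z)$. It decreases strictly from $1$ towards $0$ on $[0,z^*)$. Let $Z$ be a random variable with $\Pr(Z>z)=h(z)$. Its density is $P(f>z)$, so Fubini's theorem gives

$$E\log Z=D_{\rm KL}(Q\|P)-1,\qquad \lambda E[Z^{\lambda-1}]=E_P[f^\lambda]\quad(\lambda>1). \tag{12}$$

The negative part of $\log Z$ is integrable because the density is at most one. Finally, define
$$\sigma(z)=\int_0^z\frac{dy}{h(y)}\quad(0\le z<z^*),\qquad T_*=\sigma(Z).$$

The variable $Z$ and the first identity in (12) appear in Goc and Flamich (2024). The function $\sigma$ is the stretch function of greedy Poisson rejection sampling (Flamich, 2023). The first step of the next proof adapts the union bound used for approximate rejection sampling by Block and Polyanskiy (2023).

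**Lemma A.2.** *Let $L_*(t)=E\min\{T_*,t\}$. Then $L_*=\sigma^{-1}$, and $E\min\{T,t\}\ge L_*(t)$ for all $t\ge0$. Consequently $E\log T\ge E\log T_*$, and $E[T^\alpha]\ge E[T_*^\alpha]$ for $0<\alpha<1$.*

*Proof.* Let $L(t)=E\min\{T,t\}$. As $T$ has no atoms, $L$ is continuously differentiable, with $L'(t)=\Pr(T>t)$. The process $(\tau_k)$ is independent of $N$, and $\Pr(\tau_{k-1}\le s<\tau_k)=e^{-s}s^{k-1}/(k-1)!$ is the density of $\tau_k$. Hence
$$L(t)=\sum_k\Pr(N\ge k)\int_0^t\Pr(\tau_{k-1}\le s<\tau_k)\,ds=\sum_k\Pr(N\ge k)\Pr(\tau_k\le t).$$
For any measurable $A$, the events $\{N\ge k\}$, $\{\tau_k\le t\}$ and $\{Y_k\in A\}$ are independent. Therefore
$$Q(A)\le\Pr(T>t)+\sum_k\Pr(N\ge k,\ \tau_k\le t,\ Y_k\in A)=L'(t)+P(A)L(t).$$
Choosing $A=\{f>L(t)\}$ gives

$$L'(t)\ge h(L(t)). \tag{13}$$

Since $h(y)\le\min\{1,z^*-y\}$ for $y<z^*$, the function $\sigma$ is a continuously differentiable increasing bijection from $[0,z^*)$ onto $[0,\infty)$. Its inverse has derivative $h(\sigma^{-1}(t))=\Pr(T_*>t)$, so $\sigma^{-1}=L_*$.

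If $L(t)\ge z^*$, then $L(t)\ge L_*(t)$. Otherwise (13) gives $(\sigma\circ L)'\ge1$ on $[0,t]$. Then $\sigma(L(t))\ge t$, and again $L(t)\ge L_*(t)$.

For $s\ge0$ and $\delta>0$,
$$s^\alpha=\alpha(1-\alpha)\int_0^\infty\min\{s,t\}\,t^{\alpha-2}\,dt,\qquad \log\Big(1+\frac s\delta\Big)=\int_0^\infty\frac{\min\{s,t\}}{(t+\delta)^2}\,dt.$$
Tonelli's theorem gives $E[T^\alpha]\ge E[T_*^\alpha]$ and $E\log(T+\delta)\ge E\log(T_*+\delta)\ge E\log T_*$. The last expectation is well defined because $T_*\ge Z$. If $E\log T<\infty$, let $\delta\downarrow0$ and use dominated convergence. If $E\log T=\infty$, there is nothing to prove. ∎

**Proof of Theorem 4.1.** Fix $0<z<z^*$. By convexity, $h$ lies below its chord:

$$h(y)\le1-(1-h(z))\frac yz,\qquad 0\le y\le z. \tag{14}$$

Integrating the reciprocals gives
$$\sigma(z)\ge z\,\frac{\log(1/h(z))}{1-h(z)}.$$
Put $V=h(Z)$, which is uniform on $(0,1)$. Then

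$$\log T_*\ge\log Z+\log\log(1/V)-\log(1-V). \tag{15}$$

We have $E\log\log(1/V)=-\gamma$ and $E\log(1-V)=-1$. By (11), Lemma A.2, (15) and (12),
$$E[H_{N-1}]-\gamma=E\log T\ge E\log T_*\ge\big(D_{\rm KL}(Q\|P)-1\big)-\gamma+1.$$
This proves (8).

For the equality case, let $w=P(A)>0$ and let $N_A$ be the index of the first sample in $A$. As computed by Beirami et al.,

$$E[H_{N_A-1}]=\sum_{j\ge1}\frac{(1-w)^j}{j}=\log\frac1w=D_{\rm KL}\big(P(\cdot|A)\,\|\,P\big). \tag{16}$$

So rewind-and-repeat attains equality.

Conversely, suppose that both sides of (8) are equal and finite. Then (15) is almost surely an equality. Since $Z$ has positive density on $(0,z^*)$, for almost every $z<z^*$ inequality (14) is an identity on $[0,z]$. So $h$ is affine on $[0,z^*)$, and $P(f>z)$ is constant there. It follows that $z^*<\infty$ and $f\in\{0,z^*\}$ almost surely.

Thus $Q=P(\cdot|A)$ for $A=\{f>0\}$. The output lies in $A$ almost surely, so $N\ge N_A$. By (16), $E[H_{N-1}]=E[H_{N_A-1}]$. Harmonic numbers increase strictly, so $N=N_A$ almost surely, and then $I=N_A$. ∎

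**Proof of Theorem 4.3.** Take a threshold rule from Lemma 2.2 with $N\sim\nu$. Its divergence is $\kappa(\nu)=E\log\varphi_\nu(M_N)$. The upper bounds follow from Theorem 4.1 and the fact that $H_{k-1}-\log k$ increases from $0$ to $\gamma$.

For the lower bound, note that each $G_j$ is Lipschitz. By (5), the measure $\Pr(N=j,\,M_N\in du)$ has density
$$\rho_j(u)=G_j(u)+uG_j'(u)-G_{j+1}'(u)\ge0,$$
and $\varphi_\nu=\sum_j\rho_j$ almost everywhere.

Fix $k$. For $u>\theta_k$, (5) gives $G_{k+1}(u)=S_{k+1}$, so $G_{k+1}'(u)=0$. Also $G_1'=0$. Hence, for almost every $u>\theta_k$, the derivative terms below telescope to zero:
$$\varphi_\nu(u)\ge\sum_{j=1}^ku^{k-j}\rho_j(u)=\sum_{j=1}^ku^{k-j}G_j(u)\ge kG_k(u).$$
The last step uses $G_{j+1}(u)\le uG_j(u)$. Since $M_N\ge\theta_N$ and $M_N$ has a density, almost surely
$$\varphi_\nu(M_N)\ge NW,\qquad W:=M_NG_N(M_N).$$

We claim that $W$ is uniform on $[0,1]$. On the event $\{N\ge k\}$, the variable $M_k$ has the continuous subdistribution function $C_k(u)=uG_k(u)$, with $C_k(\theta_k)=S_{k+1}$ and $C_k(1)=S_k$. The event $\{N=k\}$ is the part where $M_k\ge\theta_k$. On that event, $W=C_k(M_k)$ is therefore distributed as Lebesgue measure on $[S_{k+1},S_k]$. Summing over $k$ proves the claim. Hence $\kappa(\nu)\ge E\log N+E\log W=E\log N-1$.

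For constant $N=n$, we have $\kappa(\nu)-E\log N=-1+1/n\to-1$. For geometric $N$ with mean $1/w$, we have $\kappa(\nu)-E\log N=E[H_{N-1}-\log N]$ by (16). This tends to $\gamma$ as $w\to0$, by bounded convergence. ∎

For Theorem 4.4 we replace the chord bound by a comparison with an exponential tail.

**Lemma A.3.** *Let $\lambda>1$ and $\alpha=1-1/\lambda$. Let $X>0$ have a continuous, positive, strictly decreasing and log-convex tail $R(s)=\Pr(X>s)$. Put $\ell(t)=\int_0^tR(s)\,ds$, and suppose that $b=E[X^\alpha]/\Gamma(1+\alpha)$ is finite. Then $\lambda E[\ell(X)^{\lambda-1}]\le b^\lambda$.*

*Proof.* Let $J(t)=E[X^\alpha\mathbf 1\{X\le t\}]/E[X^\alpha]$. This is a continuous distribution function, and $0<J(t)<1$ for $t>0$. Let $x_t$ be the $J(t)$-quantile of the Gamma$(1+\alpha)$ distribution.

Fix $t>0$. Put $c=t/x_t$ and $R_0(s)=bc^{-\alpha}e^{-s/c}$. By this choice, the measures $s^\alpha(-dR)$ and $s^\alpha(-dR_0)$ give the same mass to $(0,t]$, and the same mass to $(t,\infty)$. With $\Delta=R-R_0$, integration by parts turns these two facts into

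$$\int_0^t\alpha s^{\alpha-1}\Delta(s)\,ds=t^\alpha\Delta(t)=-\int_t^\infty\alpha s^{\alpha-1}\Delta(s)\,ds. \tag{17}$$

The function $g=\log(R/R_0)$ is convex and has the same sign as $\Delta$.

We first show that $\Delta(t)\le0$. Suppose that $\Delta(t)>0$. The second equality in (17) gives a point $s>t$ with $g(s)<0$. By convexity, $g$ is then positive and strictly decreasing on $[0,t]$. So $\Delta=R_0(e^g-1)$ is strictly decreasing on $[0,t]$, which contradicts the first equality in (17).

Hence $\{g\le0\}$ is an interval containing $t$. Let $s_0$ be its left endpoint. Then $\Delta>0$ on $[0,s_0)$ and $\Delta\le0$ on $[s_0,t]$, so $\Delta(s)\le(s_0/s)^{1-\alpha}\Delta(s)$ for $0<s\le t$. By (17),
$$\int_0^t\Delta(s)\,ds\le\frac{s_0^{1-\alpha}t^\alpha\Delta(t)}{\alpha}\le0.$$
It follows that
$$\ell(t)\le\int_0^tR_0(s)\,ds=b\,(t/x_t)^{1-\alpha}(1-e^{-x_t}).$$

Since $(1-\alpha)(\lambda-1)=\alpha$, we obtain
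$$E[\ell(X)^{\lambda-1}]\le b^{\lambda-1}E\big[X^\alpha\,x_X^{-\alpha}(1-e^{-x_X})^{\lambda-1}\big]=b^\lambda\,\Gamma(1+\alpha)\int x_t^{-\alpha}(1-e^{-x_t})^{\lambda-1}\,dJ(t).$$
Under $dJ$, the variable $x_t$ has density $x^\alpha e^{-x}/\Gamma(1+\alpha)$. So the right side equals $b^\lambda\int_0^\infty(1-e^{-x})^{\lambda-1}e^{-x}\,dx=b^\lambda/\lambda$. ∎

**Proof of Theorem 4.4.** We may assume that $E[T^\alpha]<\infty$. The tail $R(t)=h(L_*(t))$ of $T_*$ is continuous, positive and strictly decreasing. Since $L_*'=R$, the right derivative of $\log R$ is $-P(f>L_*(t))$, which is nondecreasing. So $R$ is log-convex.

Apply Lemma A.3 to $X=T_*$, for which $\ell(X)=L_*(T_*)=Z$. By (12) and Lemma A.2,
$$e^{\alpha D_\lambda(Q\|P)}=\big(E_P[f^\lambda]\big)^{1/\lambda}\le\frac{E[T_*^\alpha]}{\Gamma(1+\alpha)}\le\frac{E[T^\alpha]}{\Gamma(1+\alpha)}.$$
With (11) this gives (9). The bound on $E[N^\alpha]$ follows from Jensen's inequality $E[\tau_k^\alpha]\le k^\alpha$.

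For rewind-and-repeat on a set of probability $w$, we have $D_\lambda=\log(1/w)$. The expectation in (9) equals $w\sum_{k\ge0}\binom{k+\alpha}{k}(1-w)^k=w^{-\alpha}$, so equality holds. ∎

### A.4 Proofs of Section 5

**Proof of Theorem 5.1.** Let $V_1,V_2,\dots$ be i.i.d. uniform variables, independent of the samples and the seed. Put
$$U_i=P(r<r(Y_i))+V_i\,P(r=r(Y_i)).$$
Each $U_i$ is uniform on $[0,1]$. The rule does not use the $V_i$, so $E[U_I]=\mathcal W(Q)$.

The rule is also a sequential rule for the i.i.d. pairs $(Y_i,U_i)$. Lemma 2.1 therefore gives $\Pr(U_I\le u)\ge F_\nu(u)$, and
$$E[U_I]\le\int_0^1(1-F_\nu(u))\,du=\int_0^1u\,\varphi_\nu(u)\,du.$$
For a threshold rule with $N\sim\nu$ and a continuously distributed reward, $U_I$ has distribution function $F_\nu$ by Lemma 2.2. So equality holds. ∎

### A.5 Proofs of Section 6

**Proof of Theorem 6.1.** Write $F=F_\nu$ and $c_i=\Lambda(z_i)$. The least concave majorant satisfies $c_0=0$, $c_d=1$, $c_i\ge F(u_i)$ and $s_1\ge\dots\ge s_d$. Its slope changes only where it touches a data point:

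$$s_i>s_{i+1}\ \Longrightarrow\ c_i=F(u_i). \tag{18}$$

By convexity, $F(u_i)\le u_i<1$ for $i<d$, so $s_d>0$. Thus $Q^*(y_i)=c_i-c_{i-1}$ defines a distribution with full support.

*Feasibility.* Let $f_i=Q^*(y_i)/p_i=s_ie^{r_i/\beta}$. If $s_i=s_{i+1}$, then $f_i<f_{i+1}$. If $s_i>s_{i+1}$, then (18) and the convexity of $F$ give
$$f_i\le\frac{F(u_i)-F(u_{i-1})}{p_i}\le\frac{F(u_{i+1})-F(u_i)}{p_{i+1}}\le f_{i+1}.$$
So $f_i$ is nondecreasing in $i$.

Let $c(u)$ be the piecewise linear interpolation of the points $(u_i,c_i)$. Among weights $0\le w_i\le p_i$ with total $u$, the sum $\sum_iw_if_i$ is smallest when the lowest indices are filled first, and it then equals $c(u)$. Hence $Q^*(B)\ge c(P(B))$ for every $B$. Also $c\ge F$ on $[0,1]$, because $F$ is convex and $c\ge F$ at the nodes. By Theorem 2.3, $Q^*$ is attainable with budget $\nu$.

*Optimality.* For any $Q$, the definition of $Q^*$ gives
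$$E_Q[r]-\beta D_{\rm KL}(Q\|P)=-\beta D_{\rm KL}(Q\|Q^*)-\beta\sum_iQ(y_i)\log s_i.$$
If $Q$ is attainable with budget $\nu$, summation by parts and Lemma 2.1 give
$$\sum_iQ(y_i)\log s_i=\log s_d+\sum_{i<d}Q(\{y_1,\dots,y_i\})\log\frac{s_i}{s_{i+1}}\ge\log s_d+\sum_{i<d}F(u_i)\log\frac{s_i}{s_{i+1}}.$$
By (18), this is an equality for $Q=Q^*$. So the objective at $Q^*$ exceeds the objective at $Q$ by at least $\beta D_{\rm KL}(Q\|Q^*)$, which is positive unless $Q=Q^*$. ∎
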